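# On a convex extension of the least-squares fidelity and its application in piecewise-constant conductivity identification at arbitrary frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the least-squares fidelity of magnetic induction tomography, for bodies made of finitely many known lossy materials, is the restriction of an explicit convex functional of the volume fractions. This holds for every frequency and contrast, and for noisy data.

We then determine when this relaxation is exact. Suppose that complete single-frequency data are given on a boundary patch, and that the material regions are finite Boolean combinations of Lipschitz domains. Then the true configuration is the only zero of the functional if and only if each material present satisfies an elementary disc condition. Two materials always satisfy it. Holes, nested components and touching components are allowed, but finite perimeter alone is not sufficient. The characterization covers the scalar eddy current model, the lossy Maxwell equations and the complex admittivity equation.

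Under these conditions, topology-to-shape continuation with the extended fidelity converges from every initial guess, as noise and regularization vanish and the numbers of excitations and iterations grow. For interior $C^2$ inclusions and a continuation parameter slightly below one, it eventually returns the exact topology.

## 1. Introduction

In this paper we construct a *convex fidelity term* for a class of nonlinear ill-posed problems, and use it to obtain a globally convergent continuation method.

We consider an operator equation
$$F(\chi)=y, \tag{1}$$
where $\chi=(\chi_{D_1},\dots,\chi_{D_q})$ describes a partition of a body $\Omega$ into regions $D_0,\dots,D_q$ filled with known materials. The model case is magnetic induction tomography (MIT) as formulated by Melicher and Vrábeľ [1]. There a complex potential solves
$$-\mu^{-1}\Delta A+i\omega\sigma A=0\ \text{ in }\Omega,\qquad \mu^{-1}\partial_\nu A=e\ \text{ on }\partial\Omega, \tag{2}$$
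with $\sigma=\sigma_k$ on $D_k$. We use $N$ current patterns both to excite and to measure the field, so $F(\chi)$ is a complex symmetric $N\times N$ matrix. The data form a symmetric matrix $y^\delta$ with $\|y^\delta-y\|\le\delta$ in the Frobenius norm. The Tikhonov functional is
$$\|F(\chi)-y^\delta\|^2+\alpha\|\chi\|_{BV}. \tag{3}$$

Minimizing (3) is a non-convex problem, and shape descent can stop at a wrong topology. The *topology-to-shape continuation method* (TSCM) of [1] starts from an $L^2$ relaxation and deforms it gradually into (3). In experiments it found multiple components and a ring without an initial shape. Its analysis is local, however, and assumes uniqueness of the global minimizers. Global convergence was left open.

**Problem 1.1.** *Find a relaxation of (3) that keeps its value on every partition, and for which continuation recovers the true partition and its topology from every initial guess.*

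### 1.1. Convex extension approach

The functional (3) does not prescribe a fidelity for mixtures of materials. The usual choice, also made in [1], inserts the mean conductivity into (2). We use two means at once. For volume fractions $\theta_k$ let
$$\sigma^+=\sum_k\theta_k\sigma_k,\qquad \sigma^-=\Big(\sum_k\theta_k/\sigma_k\Big)^{-1},$$
and replace the equation for $A=A'+iA''$ by
$$-\mu^{-1}\Delta A'-\omega\sigma^-A''=0,\qquad -\mu^{-1}\Delta A''+\omega\sigma^+A'=0. \tag{4}$$
The response of (4) is a real symmetric $2N\times2N$ matrix. We subtract it from the data, written in the same real form, and let $\Phi(\theta)$ be the sum of squares of the *positive* eigenvalues of the difference. We prove the following.

1. $\Phi$ is convex and equals the fidelity in (3) on every partition (Theorem 2.1).
2. For complete local data and regions built from finitely many Lipschitz domains, the true partition is the only zero of $\Phi$ precisely when a disc condition on the material values holds (Theorem 4.1). The condition is automatic for two materials, the case treated in [1].
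3. Under these conditions, TSCM with the fidelity $\Phi$ converges globally and recovers the topology of interior $C^2$ inclusions (Corollary 4.1). If the true partition is resolved by a fixed mesh, finitely many excitations and iterations yield the global minimizer of (3) on that mesh, for small $\delta$ and $\alpha$ (Theorem 4.2).

These convergence results concern the modified relaxation. We make no such claim for the unmodified algorithm of [1].

Section 2 constructs $\Phi$ in an abstract setting. Section 3 reviews earlier work and analyzes the continuation. Section 4 proves exactness for MIT and two related models, and shows where it fails.

## 2. Convex extension of the fidelity term

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. We assume:

- **(A1)** $X$ is a real Hilbert space, $a$ is a bounded symmetric nonnegative bilinear form on $X$, and $B:X\to L^2(\Omega;\mathbb R^m)$ is bounded and linear. Moreover $a(v,v)+\|Bv\|^2\ge c\|v\|_X^2$ with $c>0$.
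- **(A2)** The material values $s_k=s_k'+is_k''$, $0\le k\le q$, are distinct, $q\ge1$, and $s_k'>0$.
- **(A3)** The excitations $e_1,e_2,\ldots\in X^*$ are scaled so that $\sum_j\|e_j\|^2\le1$.

Forms and dot products are extended to complex arguments bilinearly. For a finitely supported complex sequence $\xi$ we write $e_\xi=\sum\xi_je_j=e'+ie''$. Constants $c,C>0$ are independent of $N$.

The set of volume fractions is
$$K=\Big\{\theta\in L^\infty(\Omega;\mathbb R^q):\ \theta_k\ge0,\ \ \theta_0:=1-\sum_{k=1}^q\theta_k\ge0\Big\}.$$
It is convex and weak* compact. We call $\chi\in K$ *pure* if $\chi_k=\chi_{D_k}$ for a partition, and then put $s=\sum_ks_k\chi_k$. The forward problem is
$$b_s(A_\xi,\varphi):=a(A_\xi,\varphi)+i\int_\Omega s\,BA_\xi\cdot B\varphi=e_\xi(\varphi)\qquad\forall\varphi\in X. \tag{5}$$
The symmetric matrix $F(\chi)$ is defined by $\xi^TF(\chi)\xi=e_\xi(A_\xi)$ for $\xi\in\mathbb C^N$.

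Following Cherkaev and Gibiansky [2], we introduce
$$Q_k=\frac1{s_k'}\begin{pmatrix}|s_k|^2&s_k''\\ s_k''&1\end{pmatrix},\qquad Q_\theta=\sum_{k=0}^q\theta_kQ_k .$$
The $Q_k$ are distinct positive definite matrices of determinant one. For a symmetric $2\times2$ matrix $H$ and $Z=(Z_1,Z_2)\in\mathbb R^m\times\mathbb R^m$, let $H[Z]=\sum H_{jl}Z_j\cdot Z_l$. Completing the square in
$$Q_\theta[Z]=s^+|Z_1|^2+|Z_2+tZ_1|^2/s^-$$
defines functions $s^\pm,t$ with $c\le s^\pm\le C$ and $|t|\le C$. For pure $\theta$ we have $s^\pm=s'$ and $t=s''$. For real values, $t=0$ and $s^\pm$ are the arithmetic and harmonic means.

For $f\in X^*$ let $\mathcal A(f)$ be the set of $(v,J)\in X\times L^2(\Omega;\mathbb R^m)$ with $a(v,\varphi)+(J,B\varphi)=f(\varphi)$ for all $\varphi\in X$. Put
$$G_\theta(\xi)=\inf_{(v,J)\in\mathcal A(e')}\Big\{\int_\Omega Q_\theta[(Bv,J)]-2e''(v)\Big\}. \tag{6}$$
The first lemma adapts the minimum principle of [2, 3] to our setting.

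**Lemma 2.1 (minimum principle).** *For each $\theta\in K$ the system*
$$\begin{aligned}a(A',\varphi)-(tBA'+s^-BA'',B\varphi)&=e'(\varphi),\\ a(A'',\varphi)+(s^+BA'-tBA'',B\varphi)&=e''(\varphi)\end{aligned}\qquad\forall\varphi\in X \tag{7}$$
*has a unique solution $A=A'+iA''$. The infimum (6) is attained at $v=A'$, $J=-tBA'-s^-BA''$, and*
$$G_\theta(\xi)=-\operatorname{Im}e_\xi(A).$$
*The field $Z_\theta(\xi):=(BA',J)$ satisfies $\|Z_\theta(\xi)\|\le C\|e_\xi\|$. For pure $\chi$, (7) coincides with (5), and $Z_\chi(\xi)=(\operatorname{Re}BA_\xi,\operatorname{Re}(isBA_\xi))$.*

*Proof.* Test the two equations with $\varphi'-\tau\varphi''$ and $\varphi''+\tau\varphi'$, and add. This change of test functions is invertible. On the diagonal the resulting form equals
$$a(A',A')+a(A'',A'')+\int(\tau s^+-t)|BA'|^2+(\tau s^--t)|BA''|^2+(s^+-s^-)BA'\cdot BA''.$$
For large $\tau$ it is coercive, uniformly in $\theta$. The Lax–Milgram theorem gives a unique solution with $\|A\|_X\le C\|e_\xi\|$.

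The first equation says that $(A',J)\in\mathcal A(e')$. For $(v,I)\in\mathcal A(f)$, the polar form of $\int Q_\theta[\cdot]$ at $Z_\theta(\xi)$ and $(Bv,I)$ equals
$$(s^+BA'-tBA'',Bv)-(BA'',I)=e''(v)-f(A'').$$
For $f=0$ this is the Euler equation of the convex problem (6). For $(v,I)=(A',J)$ it gives $G_\theta(\xi)=-e''(A')-e'(A'')$. The last assertion follows by taking real and imaginary parts in (5). ∎

**Lemma 2.2 (expansion).** *For $\theta,\vartheta\in K$ and $Z=Z_\theta(\xi)$,*
$$0\le G_\theta(\xi)+\int(Q_\vartheta-Q_\theta)[Z]-G_\vartheta(\xi)\le C\int|\vartheta-\theta|^2|Z|^2. \tag{8}$$

*Proof.* Let $H=Q_\vartheta-Q_\theta$, and write the field of a competitor in (6) as $Z+\dot Z$. By the Euler equation for $\theta$, its energy for $\vartheta$ is
$$G_\theta(\xi)+\int H[Z]+2HZ\cdot\dot Z+Q_\vartheta[\dot Z].$$
Taking $\dot Z=0$ gives the left inequality. Minimizing pointwise in $\dot Z$ gives the right one. ∎

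By Lemma 2.1, $G_\theta$ is a real quadratic form on $\mathbb C^N=\mathbb R^{2N}$. We identify such forms with symmetric matrices and denote the spectral positive part by $(\cdot)_+$. For a complex symmetric matrix $y$ let $\hat y(\xi)=-\operatorname{Im}\xi^Ty\xi$. The *extended fidelity* is
$$\Phi(\theta)=\big\|(\hat y^\delta-G_\theta)_+\big\|^2. \tag{9}$$

**Theorem 2.1 (convex extension).** *Assume (A1)–(A3), and let $y^\delta$ be any complex symmetric matrix.*

*(i) $\Phi(\chi)=\|F(\chi)-y^\delta\|^2$ for every pure $\chi$.*

*(ii) Let $(\tau_l,\xi_l)$ be orthonormal eigenpairs of $\hat y^\delta-G_\theta$, and define $\Phi'(\theta)\in L^1(\Omega;\mathbb R^q)$ by*
$$\Phi'(\theta)_k=-2\sum_{\tau_l>0}\tau_l\,(Q_k-Q_0)[Z_\theta(\xi_l)]. \tag{10}$$
*With $L=C(1+\|y^\delta\|)$ we have, for all $\theta,\vartheta\in K$,*
$$0\le\Phi(\vartheta)-\Phi(\theta)-\int\Phi'(\theta)\cdot(\vartheta-\theta)\le L\|\vartheta-\theta\|_\infty^2. \tag{11}$$
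*In particular $\Phi$ is convex and weak\* lower semicontinuous.*

*Proof.* (i) Put $y=y^\delta-F(\chi)=y'+iy''$. By Lemma 2.1,
$$\hat y^\delta-G_\chi=\hat y=\begin{pmatrix}-y''&-y'\\-y'&y''\end{pmatrix},$$
so $\|\hat y\|^2=2\|y\|^2$. Since $\hat y(i\xi)=-\hat y(\xi)$, the spectrum of $\hat y$ is symmetric about zero. Hence $\|\hat y_+\|^2=\|y\|^2$.

(ii) For every symmetric matrix $\Sigma$,
$$\|\Sigma_+\|^2=\max_{P\succeq0}\big(2\langle P,\Sigma\rangle-\|P\|^2\big)=\min_{P\succeq0}\|\Sigma+P\|^2.$$
Apply these formulas to $\Sigma+\Delta$ with $P=\Sigma_+$ and $P=\Sigma_+-\Sigma$, respectively. This yields
$$0\le\|(\Sigma+\Delta)_+\|^2-\|\Sigma_+\|^2-2\langle\Sigma_+,\Delta\rangle\le\|\Delta\|^2.$$
Take $\Sigma=\hat y^\delta-G_\theta$, $\Delta=G_\theta-G_\vartheta$ and $h=\vartheta-\theta$. By (8),
$$0\le2\langle\Sigma_+,\Delta\rangle-\int\Phi'(\theta)\cdot h\le C\|h\|_\infty^2\sum_{\tau_l>0}\tau_l\|e_{\xi_l}\|^2 .$$
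Here $\tau_l\le C+\|y^\delta\|$, and $\sum_l\|e_{\xi_l}\|^2\le2$ for any real orthonormal basis, by (A3). Also $|\Delta(\xi)|\le C\|h\|_\infty\|e_\xi\|^2$ by (8). Summing over an eigenbasis of $\Delta$ gives $\|\Delta\|\le C\|h\|_\infty$. This proves (11). Its left half represents $\Phi$ as a supremum of weak* continuous affine functions. ∎

Evaluating $\Phi$ and $\Phi'$ thus takes $2N$ solutions of one linear system and one eigenvalue decomposition.

From now on $\chi$ is the true partition and $\|y^\delta-F(\chi)\|\le\delta$. Lemmas 2.1 and 2.2 give, for unit vectors $\xi\in\mathbb C^N$,
$$\ell_\xi(\theta):=\int(Q_\chi-Q_\theta)[Z_\chi(\xi)]\le G_\chi(\xi)-G_\theta(\xi)\le\sqrt{\Phi(\theta)}+\delta. \tag{12}$$
We call $\chi$ *detectable* if for each $\theta\in K\setminus\{\chi\}$ there is a finitely supported $\xi$ with $\ell_\xi(\theta)>0$. This property is established in Section 4.

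**Theorem 2.2 (stability).** *Let $\chi$ be detectable. For each $\varepsilon>0$ there are $N_0$ and $\eta>0$ such that $N\ge N_0$ and $\sqrt{\Phi(\theta)}+\delta\le\eta$ imply $\|\theta-\chi\|_{L^1}<\varepsilon$.*

*Proof.* On $K$, the function $\|\theta-\chi\|_{L^1}=\sum_{k\ge1}\int(1-2\chi_k)(\theta_k-\chi_k)$ is weak* continuous. The set where it is at least $\varepsilon$ is therefore weak* compact. It is covered by the weak* open sets $\{\ell_\xi>\eta\}$ with $|\xi|=1$ and $\eta>0$. Take a finite subcover and use (12). ∎

**Remark 2.1.** For several frequencies one adds the corresponding functionals. Detectability at one frequency then suffices.

## 3. Piecewise-constant parameter identification

For $u\in L^2(\Omega;\mathbb R^q)$, let $\operatorname{TV}(u)$ be the sum of the total variations in $\mathbb R^d$ of its components, extended by zero. Put $R_1(u)=\|u\|^2+\operatorname{TV}(u)$. On pure states this is the $BV$ norm that we use in (3).

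### 3.1. State of the art of global shape identification

For real conductivities, the boundary map is monotone in the coefficient. The resulting shape tests [4] determine the outer boundary of an inclusion [5], by means of localized potentials [6]. They can be combined with a linearized residual [7] or applied layer by layer [8].

Harrach [9] reformulated the real Calderón problem on a known finite partition as a convex semidefinite program. Zhu, Zhong and Harrach [10] treat known inclusions with electrode data, and a global method based on concave programming appears in [11]. Other convexifications use Carleman weights for regular coefficients [12] or lifting [13].

Eddy current problems at a fixed frequency are not self-adjoint. The monotonicity principle for MIT in [14] concerns time constants, and its converse is described there as unknown. Monotonicity inequalities for complex coefficients, with additional terms caused by non-self-adjointness, are studied in [15]. A factorization method for the support of a conductor in air is given in [16].

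Berryman and Kohn [17] used energy principles as constraints on an unknown conductivity. Milton, Seppecher and Bouchitté [3] extended the principle of [2] to lossy bodies at fixed frequency and proposed the same use for it. These works are the origin of the inequality $\hat y\le G_\theta$ behind (9).

Our exactness proof builds on Runge approximation [18], singular solutions of high order [19] and the exposed-point argument of [5]. The thresholding argument in Theorem 3.3 is that of Chambolle [20]. For linear forward operators, exact recovery of shapes by total variation is known under a non-degenerate source condition [21].

### 3.2. Convex topology-to-shape continuation

We write the continuation functional of [1] for volume fractions, with equal regularization parameters and with the fidelity $\Phi$:
$$\Phi(z)+\alpha\lambda R_1(u)+\alpha(1-\lambda)\|w\|^2,\qquad z=\lambda u+(1-\lambda)w\in K. \tag{13}$$
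Here $u,w\in L^2(\Omega;\mathbb R^q)$ and $\alpha>0$. For $\lambda=1$ and pure $u$, this is exactly (3).

For $\lambda<1$ we have $\lambda\|u\|^2+(1-\lambda)\|w\|^2=\|z\|^2+\frac\lambda{1-\lambda}\|u-z\|^2$. Minimizing (13) at fixed $z$ therefore gives
$$T_\lambda(z)=\Phi(z)+\alpha R_\lambda(z),\qquad R_\lambda(z)=\|z\|^2+\lambda M_\lambda(z), \tag{14}$$
$$M_\lambda(z)=\min_u\Big\{\operatorname{TV}(u)+\frac{\|u-z\|^2}{1-\lambda}\Big\},\qquad M_1=\operatorname{TV}. \tag{15}$$

At each value of $\lambda$ we use the generalized conditional gradient iteration [22]:
$$\tilde z^n=\operatorname*{argmin}_{z\in K}\Big\{\int\Phi'(z^n)\cdot z+\alpha R_\lambda(z)\Big\},\qquad z^{n+1}=\operatorname*{argmin}_{z\in[z^n,\tilde z^n]}T_\lambda(z). \tag{16}$$
The first problem is strongly convex and involves no forward solve. The starting point $z^0\in K$ is arbitrary. In particular, it may be the result for the preceding value of $\lambda$.

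**Theorem 3.1 (well-posedness).** *Assume (A1)–(A3). For each $\lambda\in[0,1]$, $T_\lambda$ has a unique minimizer $z_\lambda\in K$, and $\lambda\mapsto z_\lambda$ is continuous in $L^2$. For every $z^0$ and $n\ge1$,*
$$\alpha\|z^n-z_\lambda\|^2\le T_\lambda(z^n)-T_\lambda(z_\lambda)\le\frac{8L}{n+2}. \tag{17}$$

*Proof.* The functional $T_\lambda-\alpha\|\cdot\|^2$ is convex and weakly lower semicontinuous. This gives existence, uniqueness and the left inequality.

Let $\epsilon_n=T_\lambda(z^n)-T_\lambda(z_\lambda)$. By (16) and the left half of (11),
$$\Phi(z^n)+\int\Phi'(z^n)\cdot(\tilde z^n-z^n)+\alpha R_\lambda(\tilde z^n)\le T_\lambda(z_\lambda).$$
Since $\|\tilde z^n-z^n\|_\infty^2\le2$, the right half of (11) and convexity of $R_\lambda$ give
$$\epsilon_1\le2L,\qquad \epsilon_{n+1}\le(1-\gamma)\epsilon_n+2L\gamma^2\quad(0\le\gamma\le1).$$
Induction with $\gamma=2/(n+2)$ proves (17).

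Let $m(\lambda)=\min T_\lambda$. As $T_\lambda$ is nondecreasing in $\lambda$, we have $\alpha\|z_{\lambda'}-z_\lambda\|^2\le m(\lambda')-m(\lambda)$ for $\lambda<\lambda'$. It remains to show that $m$ is continuous. On $[0,1)$ this follows from
$$M_\lambda\le M_{\lambda'}\le\frac{1-\lambda}{1-\lambda'}M_\lambda,\qquad M_\lambda\le\frac{|\Omega|}{1-\lambda}\quad\text{on }K.$$
Let $u_\lambda$ solve (15) for $z_\lambda$. As $\lambda\to1$, the bound $m(\lambda)\le m(1)$ forces $\|u_\lambda-z_\lambda\|\to0$. A common weak limit point $z$ then satisfies $m(1)\le T_1(z)\le\lim m(\lambda)$. ∎

**Theorem 3.2 (global convergence).** *Let $\chi$ be detectable, with $\operatorname{TV}(\chi)<\infty$. Then $z^n\to\chi$ in $L^1$ as*
$$\delta\to0,\qquad\alpha\to0,\qquad N\to\infty,\qquad n\to\infty, \tag{18}$$
*uniformly in $\lambda\in[0,1]$ and $z^0\in K$. No relation between the four limits is required.*

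*Proof.* Theorem 2.1(i) and (17) give
$$\Phi(z^n)\le T_\lambda(\chi)+\frac{8L}{n+2}\le\delta^2+\alpha R_1(\chi)+\frac{8L}{n+2}. \tag{19}$$
The constant $L$ stays bounded, because $|F(\chi)_{jl}|\le C\|e_j\|\|e_l\|$. Apply Theorem 2.2. ∎

The shape is read from the variable $u$. Suppose that $D_k\Subset\Omega$ has a $C^2$ boundary for some $k\ge1$. Extend its outer normal to a field $\nu\in C_c^1(\mathbb R^d;\mathbb R^d)$ with $|\nu|\le1$, and put $\kappa=\|\operatorname{div}\nu\|_\infty$.

**Theorem 3.3 (topology).** *Under the assumptions of Theorem 3.2, let $D_k$ be as above and fix $\lambda\in(0,1)$ with $(1-\lambda)\kappa<1$. Let $u$ solve (15) for $z=z^n$. In the limit (18), the set $E=\{u_k>1/2\}$ eventually agrees almost everywhere with an open set whose boundary is*
$$\{x+\psi(x)\nu(x):x\in\partial D_k\},\qquad\|\psi\|_{C^1}\to0.$$
*In particular, this set is ambient isotopic to $D_k$.*

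*Proof.* Problem (15) decouples, so we drop the index $k$. Let $\gamma=1/(1-\lambda)$. Truncation shows that $u\ge0$. The function $p=2\gamma(z-u)$ is a subgradient of $\operatorname{TV}$ at $u$. Thus $\int pv\le\operatorname{TV}(v)$ for all $v$, with equality for $v=u$.

By the coarea formula, $\operatorname{Per}\{u>t\}=\int_{\{u>t\}}p$ for almost every $t>0$. Letting $t\downarrow1/2$, we find that $E$ minimizes $\operatorname{Per}E'-\int_{E'}p$ over $E'\subset\Omega$. It also minimizes $\gamma\int_{E'}(1-2u)$. Hence it minimizes their sum,
$$\operatorname{Per}E'+\gamma\int_{E'}(1-2z). \tag{20}$$

The divergence theorem gives $\operatorname{Per}E-\operatorname{Per}D\ge\int(\chi_E-\chi_D)\operatorname{div}\nu\ge-\kappa|E\triangle D|$. Comparing $E$ with $D$ in (20), we obtain
$$(\gamma-\kappa)|E\triangle D|\le2\gamma\|z-\chi_D\|_{L^1}\to0.$$

Since $|1-2z|\le1$, we also have
$$\operatorname{Per}E\le\operatorname{Per}E'+\gamma|E\triangle E'|\qquad\text{for all }E'\subset\Omega.$$
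In particular $\operatorname{Per}E\le\gamma|\Omega|$. Let $V_r$ be the ball of radius $r$ about a point of $\operatorname{supp}\chi_E$, and let $v(r)=|E\cap V_r|$. Comparison with $E\setminus V_r$ and the isoperimetric inequality give $cv^{1-1/d}\le2v'+\gamma v$ almost everywhere. Therefore $v(r)\ge cr^d$ for small $r$, uniformly.

Together with $|E\triangle D|\to0$, this shows that $\operatorname{supp}\chi_E$ eventually keeps a fixed distance from $\partial\Omega$. Every small ball then lies in $\Omega$ or misses $E$. Consequently
$$\operatorname{Per}E\le\operatorname{Per}E'+Cr^d$$
whenever $E'\subset\mathbb R^d$ and $E\triangle E'$ is compactly contained in a ball of radius $r$. For large balls this follows from the perimeter bound.

We now use the regularity theorem for almost minimal boundaries [23, Theorem 4.2]. If sets of uniformly bounded perimeter satisfy the last inequality with a common constant and converge in $L^1$ to a $C^2$ set, then their boundaries are eventually normal graphs over the limit boundary, and the graphs tend to zero in $C^1$. The theorem is stated on a flat torus, into which we embed $\Omega$. Scaling $\psi$ to zero gives the isotopy. ∎

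#### 3.2.1. Contributions of the convex extension

To our knowledge, the identity in Theorem 2.1(i) and the characterization in Theorem 4.1 are new. Unlike the convex programs in [7, 9, 10], the construction retains the nonlinear least-squares value of every shape. It needs neither self-adjointness nor a known partition, and it determines holes as well as outer boundaries.

Theorem 3.3 also explains the role of the two variables in [1]. For $\lambda<1$, the $L^2$ component imposes the generalized curvature bound $1/(1-\lambda)$ on the computed interface. This bound takes the place of a source condition.

## 4. Magnetic induction tomography

### 4.1. Mathematical formulation

Let $\mu>0$ be constant. We treat three models, each satisfying (A1).

| Model | $X$ | $a(v,\varphi)$ | $Bv$ | Operator $\mathcal L_s$ |
|---|---|---|---|---|
| (M1) scalar MIT | $H^1(\Omega)$ | $\mu^{-1}(\nabla v,\nabla\varphi)$ | $v$ | $-\mu^{-1}\Delta+is$ |
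| (M2) Maxwell, $d=3$ | $H(\operatorname{curl},\Omega)$ | $\mu^{-1}(\operatorname{curl}v,\operatorname{curl}\varphi)$ | $v$ | $\mu^{-1}\operatorname{curl}\operatorname{curl}+is$ |
| (M3) admittivity | $H^1(\Omega)/\mathbb R$ | $0$ | $\nabla v$ | $-i\nabla\cdot s\nabla$ |

In (M1) and (M2), $s_k=\omega(\sigma_k+i\omega\epsilon_k)$ with $\omega,\sigma_k>0$ and permittivities $\epsilon_k$. The eddy current approximation is $\epsilon_k=0$. As in [1], the coils are represented by boundary currents.

Let $V_0$ be an open ball centred on $\partial\Omega$. Put $\Gamma_0=V_0\cap\partial\Omega$ and $\tilde\Omega=\Omega\cup V_0$. We assume that the excitations are complete on this patch:

- **(A4)** $e_j(\varphi)=\int_{\Gamma_0}g_j\cdot\varphi$. In (M1) the $g_j$ have dense span in $L^2(\Gamma_0)$, and in (M3) in its mean-free subspace. In (M2), $g_j=\nu\times\psi_j$, where the $\psi_j\in C_c^\infty(V_0)^3$ have dense span in $H^1_0(V_0)^3$, and the integral is the trace pairing.

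If $e_j(w)=0$ for all $j$, then the trace of $w$ vanishes on $\Gamma_0$. This refers to the tangential trace in (M2) and to a suitable representative in (M3). The zero extension of $w$ then belongs to $H^1(\tilde\Omega)$ or $H(\operatorname{curl},\tilde\Omega)$, respectively.

We call a measurable set $D\subset\mathbb R^d$ *tame* if it has the following property. Whenever $O$ and $U$ are open and $U\cap\partial O\ne\emptyset$, there is a ball $V\subset U$ centred on $\partial O$ such that $\chi_D$ is constant almost everywhere on $V\setminus O$. A partition is tame if all its regions are.

**Lemma 4.1 (tame sets).** *Tame sets are closed under complements, finite unions and finite intersections. Bounded Lipschitz domains are tame.*

*Proof.* The first assertion follows by shrinking the ball successively for each set.

Let $D$ be Lipschitz. If $U\cap\partial O$ contains a point outside $\partial D$, a small ball about that point will do. Otherwise choose $x\in U\cap\partial O$ and a neighbourhood $U'\subset U$ of $x$ such that $U'\cap D$ and $U'\setminus\overline D$ are connected. Neither set meets $\partial O$. At least one meets $O$, and is therefore contained in $O$. Since $|\partial D|=0$, any ball in $U'$ centred at $x$ has the required property. ∎

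No transversality is needed, so touching components are allowed. For a tame partition we can choose $V$ so that $V\setminus O$ lies, up to a null set, in one $D_k$ or in the exterior of $\Omega$. We set $s=s_0$ in the exterior.

### 4.2. Forward problem

Throughout this subsection we assume (A2)–(A4) and let $\chi$ be tame. We construct fields that concentrate near a point and have an almost constant complex phase there.

Every solution of $\mathcal L_{s_k}w=0$ satisfies $\Delta w=\varkappa w$, with $\varkappa=i\mu s_k$ in (M1) and (M2), and $\varkappa=0$ in (M3). In (M2) this follows by first taking the divergence. Such solutions are real analytic.

**Lemma 4.2 (unique continuation).** *Let $O\subset\tilde\Omega$ be open and connected, and let it meet $V_0\setminus\overline\Omega$. Suppose that $f\in L^2(\Omega;\mathbb C^m)$ vanishes on $O$ and that $\int f\cdot BA_\xi=0$ for all $\xi$. Let $w$ solve $b_s(w,\varphi)=\int f\cdot B\varphi$ for all $\varphi\in X$. Then $w$ extends by zero to $\tilde\Omega$ and vanishes on $O$.*

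*Proof.* By symmetry, $e_\xi(w)=b_s(w,A_\xi)=0$. Hence the zero extension exists, and it solves $\mathcal L_sw=0$ in $O$.

Let $O'$ be the largest open subset of $O$ on which $w=0$. It is nonempty. If $O'\ne O$, tameness provides a ball $V\subset O$ centred on $\partial O'$ with $s=s_k$ almost everywhere on $V\setminus O'$. Since $Bw=0$ on $O'$, we have $\mathcal L_{s_k}w=0$ in all of $V$. By analyticity $w=0$ in $V$, which contradicts maximality. ∎

**Lemma 4.3 (multipoles).** *Fix $k$, $x_*$ and $R>0$, and put $r=|x-x_*|$. For each large $n$ there are finitely many nonzero smooth solutions $M_{nj}$ of $\mathcal L_{s_k}M=0$ in $\{0<r<R\}$ such that*
$$BM_{nj}=h_n(r)W_{nj},\qquad\sum_j|W_{nj}|^2=r^{-2p},\qquad\sum_j|M_{nj}|^2\le Cr^{-2p}. \tag{21}$$
*The fields $W_{nj}$ are real, $C$ is independent of $n$, $p=p_n\to\infty$, and $h_n\to1$ uniformly.*

*Proof.* Let $Y_{nj}$ be a real orthonormal basis of the spherical harmonics of degree $n$. By rotation invariance, $\sum_jY_{nj}^2$ and $\sum_j|\nabla_SY_{nj}|^2$ are constant. Put $p=n+d-2$ and $\beta=2n+d-3$.

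The function $h(r)r^{-p}Y_{nj}$ solves $\Delta w=\varkappa w$ if $(r^{-\beta}h')'=\varkappa r^{-\beta}h$. Let $h_n$ be the solution with $h_n(R)=1$ and $h_n'(R)=0$. Then
$$h_n'(r)=-\varkappa\int_r^R(r/t)^\beta h_n(t)\,dt,\qquad\max_{[r,R]}|h_n-1|\le\frac{|\varkappa|R^2}{\beta-1}\max_{[r,R]}|h_n|.$$
Thus $h_n=1+O(1/n)$ uniformly on $(0,R]$.

Up to a positive normalizing factor, take the following functions.

- In (M1), $M_{nj}=h_nr^{-p}Y_{nj}$.
- In (M2), $M_{nj}=(x-x_*)\times\nabla(h_nr^{-p}Y_{nj})$. The operator $(x-x_*)\times\nabla$ commutes with $\Delta$ and with radial factors, and produces divergence-free fields.
- In (M3), $M_{nj}=r^{-p}Y_{nj}$. Here $h_n=1$, and (21) holds with $p+1$ in place of $p$. ∎

The next lemma is the main step. It allows the weight $H$ to vanish at any rate near the boundary of its support.

**Lemma 4.4 (localization with prescribed phase).** *Let $H$ be a bounded measurable field of symmetric $2\times2$ matrices that vanishes outside $\Omega$, with essential support $S$. Let $O$ be a component of $\tilde\Omega\setminus S$ meeting $V_0\setminus\overline\Omega$. Suppose there are a ball $V\subset\tilde\Omega$ centred on $\partial O$, an index $k$ and a matrix $P\succeq0$ such that*
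$$s=s_k,\qquad\operatorname{tr}(PH)\le-c|H|\qquad\text{a.e. on }V\setminus O.$$
*Then $\int H[Z_\chi(\xi)]<0$ for some finitely supported $\xi$.*

*Proof.* Choose $x_*\in O$ near the centre of $V$, and $R>0$, so that
$$r_0:=\operatorname{dist}(x_*,\partial O)<R,\qquad\{r\le R\}\subset V.$$
Fix $r_0<r_1<r_2<r_3<R$. Since $\partial O\cap\tilde\Omega\subset S$, we have $\int_{r<r_1}|H|>0$, while $H=0$ for $r<r_0$. Let $\eta$ be smooth, compactly supported in $\{0<r<R\}$, and equal to one for $r_0/2\le r\le r_3$.

We first claim that, for $M=M_{nj}$,
$$\inf_\xi\|BA_\xi-B(\eta M)\|_{L^2(\Omega\setminus O)}\le C\|M\|_{L^2(r_2<r<R)}, \tag{22}$$
with $C$ independent of $n$ and $j$. By duality it suffices to bound $\int f\cdot B(\eta M)$ for $f$ as in Lemma 4.2 with $\|f\|=1$. The corresponding $w$ vanishes on $O$, so $sBw=s_kBw$ in $V$. Therefore
$$\int f\cdot B(\eta M)=b_s(w,\eta M)=\int_Vw\cdot\mathcal L_{s_k}(\eta M).$$
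The last integrand vanishes for $r<r_3$. For $r\ge r_3$, $\mathcal L_{s_k}(\eta M)$ is a first-order commutator applied to $M$. Its $L^2$ norm is at most $C\|M\|_{L^2(r_2<r<R)}$, by the interior estimate for $\Delta M=\varkappa M$. Finally $\|w\|_{L^2(V)}\le C$, where in (M3) we use Poincaré's inequality and $w=0$ on $O$. This proves (22).

Choose $\xi_{nj}$ achieving (22) with twice the constant, and put $\tilde W_{nj}=W_{nj}\chi_{\{r<r_2\}}$. For families indexed by $j$, use the seminorm $\|(f_j)\|_H^2=\sum_j\int|H||f_j|^2$. By (21),
$$I_n:=\|(\tilde W_{nj})\|_H^2=\int_{r<r_2}|H|r^{-2p}\ge c\,r_1^{-2p}.$$
From (21), (22) and $r_1<r_2$ we get
$$\|(BA_{\xi_{nj}}-\tilde W_{nj})\|_H\le\sup|h_n-1|\,I_n^{1/2}+Cr_2^{-p}=o(I_n^{1/2}).$$

Write $P=\pi_1\pi_1^T+\pi_2\pi_2^T$ with $\pi_l\in\mathbb R^2$. Since $s_k'>0$, there are $\zeta_l\in\mathbb C$ with $(\operatorname{Re}\zeta_l,\operatorname{Re}(is_k\zeta_l))=\pi_l$. The fields $\tilde W_{nj}$ are real, and $s=s_k$ almost everywhere on the set where both $H$ and $\tilde W_{nj}$ are nonzero. By Lemma 2.1, the family $Z_\chi(\zeta_l\xi_{nj})$ therefore differs from $\pi_l\otimes\tilde W_{nj}$ by $o(I_n^{1/2})$ in $\|\cdot\|_H$. The Cauchy–Schwarz inequality yields
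$$\sum_{l,j}\int H[Z_\chi(\zeta_l\xi_{nj})]=\int_{r<r_2}\operatorname{tr}(PH)\,r^{-2p}+o(I_n)\le-cI_n+o(I_n).$$
For large $n$, at least one summand is negative. ∎

### 4.3. Inverse problem

We call the value $s_k$ *exposed* if some closed disc in the open right half-plane contains all the other values but not $s_k$.

If there are two values, both are exposed. The same holds for any finite set on a circle contained in the half-plane. To see this, perturb the equation of the circle by a small affine function that is positive at $s_k$ and negative at the other values. A value in the convex hull of the others is never exposed.

**Lemma 4.5 (disc condition).** *The following are equivalent:*

*(a) $s_k$ is exposed;*

*(b) some $P\succeq0$ satisfies $\operatorname{tr}P(Q_l-Q_k)<0$ for all $l\ne k$;*

*(c) no convex combination $Q$ of the $Q_l$, $l\ne k$, satisfies $Q\succeq Q_k$.*

*Proof.* The equivalence of (b) and (c) follows by separating the convex hull of the $Q_l-Q_k$ from the self-dual cone of positive semidefinite matrices.

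In (b) we may perturb and scale $P$ so that $P\succ0$ and $P_{11}=1$. Then $\operatorname{tr}PQ_l\le2t$ is equivalent to
$$(s_l'-t)^2+(s_l''+P_{12})^2\le t^2-\det P.$$
As $P$ and $t>0$ vary, the nonempty sets so described are exactly the closed discs in the open right half-plane. Hence (a) and (b) are equivalent. ∎

**Theorem 4.1 (exactness).** *Consider (M1), (M2) or (M3), assume (A2)–(A4), and let $\chi$ be tame.*

*(i) If every $s_k$ with $|D_k|>0$ is exposed, then $\chi$ is detectable. For exact data, it is thus the only $\theta\in K$ with $\Phi(\theta)=0$ for all $N$.*

*(ii) Otherwise, some $\theta\ne\chi$ satisfies $\Phi(\theta)=0$ for exact data and all $N$.*

*(iii) Let the values be arbitrary. Let $U\subset\tilde\Omega$ be open and connected, and let it meet $V_0\setminus\overline\Omega$. If $\theta$ agrees on $U\cap\Omega$ with a tame partition that differs there from $\chi$, then $\ell_\xi(\theta)>0$ for some $\xi$.*

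Combining (i) with Section 3 gives our answer to Problem 1.1.

**Corollary 4.1.** *In any of the three models, assume (A2)–(A4). Let the regions be finite Boolean combinations of bounded Lipschitz domains, and let the values present be exposed, as is always the case for two materials. Then the iterates (16) converge to $\chi$ in $L^1$ in the limit (18), from every initial guess. Each $C^2$ region $D_k\Subset\Omega$, $k\ge1$, is eventually recovered up to isotopy when $\lambda<1$ is fixed sufficiently close to one.*

*Proof of Theorem 4.1.* (i) Let $\theta\ne\chi$ and $H=Q_\theta-Q_\chi$. On $D_k$ we have $H=\sum_{l\ne k}\theta_l(Q_l-Q_k)$. Lemma 4.5 provides $P_k\succeq0$ with
$$\operatorname{tr}(P_kH)\le-c(1-\theta_k)\le-c'|H|\qquad\text{on }D_k.$$
In particular $H\ne0$.

Take $S$ and $O$ as in Lemma 4.4. Since $\tilde\Omega$ is connected and meets $S$, it meets $\partial O$. Tameness gives a ball $V\subset\tilde\Omega$ centred on $\partial O$ such that $V\setminus O$ lies essentially in one region or in the exterior. The centre belongs to $S$, so $H\ne0$ on a subset of $V\setminus O$ of positive measure. Hence $V\setminus O$ lies essentially in some $D_k$ with $|D_k|>0$. Lemma 4.4 gives $\ell_\xi(\theta)>0$. The assertion about zeros follows from (12).

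(ii) Let $s_k$ be present and not exposed. On $D_k$, replace $\chi$ by the weights of a convex combination violating (c). Then $Q_\theta\succeq Q_\chi$, so $G_\theta\ge G_\chi$ by (6), and $\Phi(\theta)=0$.

(iii) Let again $H=Q_\theta-Q_\chi$, and choose $O$ to contain a point of $U\setminus\overline\Omega$. As $U$ meets $S$, it meets $\partial O$. By tameness of both partitions, there is a ball $V\subset U$ centred on $\partial O$ with $s=s_k$ and $H=Q_l-Q_k\ne0$ almost everywhere on $V\setminus O$. The difference of two distinct positive definite matrices of determinant one has a negative eigenvalue. Apply Lemma 4.4 with $P$ the corresponding projection. ∎

### 4.4. Implementation on a fixed mesh

Let $\Omega$ be polyhedral and conformingly triangulated into $n_c$ simplices. Let $K_h\subset K$ consist of the fractions that are constant on each cell. The proof of Theorem 3.1 applies unchanged with $K_h$ in place of $K$.

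**Theorem 4.2 (finite termination).** *In any of the three models, assume (A2)–(A4) and let $\chi\in K_h$ be pure. There are $N_0$, $C_h$ and $\delta_0>0$, depending on the mesh but not on $\chi$, with the following properties for $N\ge N_0$.*

*(i) If the values present are exposed, then*
$$\|\theta-\chi\|_\infty\le C_h\big(\sqrt{\Phi(\theta)}+\delta\big)\qquad\forall\theta\in K_h. \tag{23}$$
*For small $\delta,\alpha$ and large $n$, rounding $z^n$ to the nearest pure state gives $\chi$. This is also the unique global minimizer of (3) among the pure states of $K_h$.*

*(ii) For arbitrary values and $\delta<\delta_0$, $\chi$ is obtained from $(q+1)n_c$ convex minimizations of $\Phi$.*

*Proof.* There are finitely many pure states, all of them tame, so it suffices to find constants for one $\chi$.

(i) Since $K_h$ is a polytope, for small $\varepsilon$ the compact set $\{\theta\in K_h:\|\theta-\chi\|_\infty=\varepsilon\}$ meets every ray from $\chi$ into $K_h$. By Theorem 4.1(i), the maximum of finitely many $\ell_\xi$, $|\xi|=1$, has a positive lower bound on this set. Each $\ell_\xi$ is linear in $\theta-\chi$, so (12) gives (23).

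By (19), $\|z^n-\chi\|_\infty<1/2$ eventually. A global minimizer $\chi'$ of (3) satisfies $\Phi(\chi')\le\delta^2+\alpha R_1(\chi)$, so (23) forces $\chi'=\chi$.

(ii) Order the cells so that the first has a boundary face meeting $\Gamma_0$, and each later cell shares a face with an earlier one. Suppose the first $j-1$ cells are labelled correctly. For each of the $q+1$ labels of cell $j$, minimize $\Phi$ over $K_h$ with these $j$ labels fixed.

The correct label gives a minimum of at most $\delta^2$. For a wrong label, apply Theorem 4.1(iii). Take for $U$ the union of these $j$ open cells, the interiors of their common faces, and a small ball across the boundary face in $\Gamma_0$. Compactness and (12) give $\sqrt{\min\Phi}\ge\eta-\delta$ for $N\ge N_0$, with some $\eta>0$. If $\delta<\eta/2$, the smallest minimum identifies the correct label. ∎

### 4.5. Limits of exactness

Some restriction on the values is unavoidable for any convex extension.

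**Remark 4.1.** In (M1), let a value $s_k$ that is present lie in the convex hull of the others. Replace it by increasingly fine laminates of the other materials with mean $s_k$. The coefficients converge weak* to $s$, so the data converge, by compactness of $H^1\subset L^2$. The fractions converge weakly to some $\theta\ne\chi$. Hence every nonnegative, convex, $L^2$ lower semicontinuous extension of the exact-data fidelity vanishes at $\theta$. For real values in (M1), no such extension is therefore exact in a case where Theorem 4.1(ii) applies.

Tameness cannot be replaced by membership in $BV$.

**Theorem 4.3 (finite perimeter is not sufficient).** *Consider (M1) with $d=2$ and two real values $s_0<s_1$. There are a set $D\Subset\Omega$ of finite perimeter and $\theta\ne\chi_D$ such that $\Phi(\theta)=0$ for the exact data of $\chi_D$ and all boundary excitations.*

*Proof.* Take a Whitney decomposition of an open square of diameter at most one, compactly contained in $\Omega$. Its squares $W$ have sides $l_W$. Their slight enlargements $W^*$ lie in the original square, have bounded overlap, and meet only squares of comparable size.

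Divide each $W$ into $n^2$ equal cells. In each cell place two disjoint discs, each occupying the fraction $l_W^2/20$ of its area. Let $D$ be the union of the first discs and $D'$ that of the second discs. Then $\operatorname{Per}D\le Cn\sum l_W^2<\infty$.

Let $A=A'+iA''$ be any forward solution for $\chi_D$. Since $|\Delta A|\le\mu s_1|A|$, interior estimates give
$$\sup_W\big(|A|^2+l_W^2|\nabla A|^2\big)\le Cl_W^{-2}\int_{W^*}|A|^2,$$
with $C$ independent of $n$ and $W$. For $f=(A')^2$ or $f=(A'')^2$, the oscillation of $f$ on a cell of $W$ is thus at most $Cn^{-1}l_W^{-2}\int_{W^*}|A|^2$. With $I(f)=\frac1{20}\sum_Wl_W^2\int_Wf$, summation gives
$$\Big|\int_Df-I(f)\Big|+\Big|\int_{D'}f-I(f)\Big|\le\frac Cn\,I(|A|^2).$$

Let $\gamma=s_1/s_0$ and $\theta=(1-\tau)\chi_D+\tau\gamma\chi_{D'}$, where $0<\tau<1/\gamma$. Since $Z_{\chi_D}=(A',-sA'')$,
$$\int(Q_\theta-Q_{\chi_D})[Z_{\chi_D}]=\tau(s_1-s_0)\Big[\int_D\big(\gamma(A'')^2-(A')^2\big)+\int_{D'}\big(\gamma(A')^2-(A'')^2\big)\Big].$$
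Lemma 2.2 now yields
$$G_\theta(\xi)-G_{\chi_D}(\xi)\ge\big[\tau(s_1-s_0)(\gamma-1-C/n)-C\tau^2\big]I(|A|^2).$$
For large $n$ and small $\tau$ this is nonnegative for every $\xi$. Hence $\Phi(\theta)=0$. ∎

## 5. Conclusions

For bodies made of known lossy materials, the least-squares fidelity has an explicit convex extension to volume fractions. For tame partitions and complete local data, the extension is exact precisely when the values present are exposed. For two materials with Lipschitz interfaces, this gives a globally convergent form of TSCM at every frequency and contrast, which recovers the topology of interior $C^2$ inclusions.

The continuum convergence is qualitative. We have not bounded the number of excitations or the admissible noise, and the constants in Theorem 4.2 depend on the mesh. Convergence rates, unknown or lossless material values, exactness for three-dimensional measurements across an air gap, and numerical tests remain for future work.
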